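# Resonance-free elastic structures: spectral gaps of optimal order at arbitrarily low contrast

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a multi-material elastic structure in a polyhedral design domain with clamped and traction-free faces. For every large driving frequency we construct a design with prescribed volume fractions that has no eigenfrequency in a surrounding band of fixed relative width. Neither voids nor a lower bound on the material contrast are needed. The result covers generic anisotropic materials in two dimensions, generic materials with a common mirror plane in three dimensions, and all isotropic materials that differ in both moduli. The main step shows that any singly or doubly periodic structure which confines waves to a layer acquires a gap at a prescribed frequency under an arbitrarily small change of its stiffness. This removes bulk, surface and edge waves in turn.

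## 1. Introduction

A basic task in structural design is to keep the eigenfrequencies of a component away from the frequencies at which it is driven. Garcke, Hüttl and Knopf [9] approach it by optimizing functions of the eigenvalues of

$$
\begin{cases}
-\nabla\cdot[\mathbb C(\varphi)\mathcal E(w)]=\lambda\rho(\varphi)w&\text{in }\Omega,\\
w=0&\text{on }\Gamma_D,\\
[\mathbb C(\varphi)\mathcal E(w)]\nu=0&\text{on }\partial\Omega\setminus\Gamma_D,
\end{cases}\tag{1.1}
$$

where $\varphi$ describes the distribution of several materials. They prove existence of minimizers and derive optimality conditions. A formal sharp-interface limit is given in [10], and numerical methods for separating eigenfrequencies can be found in [22].

These results leave open how much separation is attainable. Near a large frequency $\omega$, the mean relative spacing of the eigenfrequencies is of order $\omega^{-d}$. We ask whether a design can clear a band whose relative width does not shrink at all. There are two obstacles.

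The first is to stop waves in the interior, which is the purpose of a periodic medium with a complete band gap. The classical existence proofs use high contrast: see [8, 12] for scalar equations, [2, 15] for elasticity, and the survey [14]. For electromagnetic waves, gaps at low contrast have been predicted in [16] and computed in [13]. For one-dimensional Schrödinger operators, small perturbations open gaps anywhere [4, 20]. The closest rigorous result in higher dimensions is that of Damanik, Fillman and Gorodetski [6]. It concerns sums of one-dimensional potentials and rests on separation of variables, which (1.1) does not allow.

The second obstacle is the boundary. A crystal cut to the shape of $\Omega$ can carry of the order of $\omega^{d-1}$ surface modes inside its band gap. Counting these modes guarantees only a relative gap of order $\omega^{1-d}$.

We overcome both obstacles. Theorem 2.2 states that, for all large $\omega$, some admissible design has **no eigenvalue in $[(1-c)\omega^2,(1+c)\omega^2]$**, where $c>0$ is independent of $\omega$. The waves along a face of a crystal form a doubly periodic system over which we have no explicit control. We therefore prove that *every* such system can be given a gap by an arbitrarily small perturbation (Theorem 2.4).

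The proof has the following outline. We concatenate long layers, each of which is opaque for one range of tangential wave numbers. This idea comes from the work of Avila [3] and of Damanik, Fillman and Lukic [7] on thin spectra. The result is a family of waveguides of width $n$, coupled only to order $e^{-cn}$. We then reflect each guided wave by its own Bragg grating. These gratings must not interfere with one another, and the resulting gap must be much larger than $e^{-cn}$. To achieve this we separate the waves by a version of Minami's estimate [18], and destroy the arithmetic relations between their wave numbers by using the singularity of the fundamental solution.

The constant $c$ is not explicit, and we do not treat curved boundaries. For three-dimensional materials without a mirror plane, we remove the boundary modes of any given band-gap crystal (Theorem 6.1), but we do not construct such a crystal.

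Section 2 formulates the problem and the results. Section 3 collects estimates for the state equation, and Section 4 treats the waveguides. Periodic structures are studied in Section 5 and the design domain in Section 6.

## 2. Formulation of the problem

### 2.1. The design domain and the phase-field variable

Let $d\in\{2,3\}$. The design domain $\Omega\subset\mathbb R^d$ is a bounded Lipschitz polyhedron whose boundary is triangulated with vertices in $\mathbb Q^d$. The clamped part $\Gamma_D$ is a union of facets of this triangulation.

We fix volume fractions $m\in(0,1)^N$ with $\sum m_i=1$. A *sharp design* is a measurable map $\varphi:\Omega\to\{e_1,\dots,e_N\}$ with mean value $m$. A *phase-field design* is an $H^1$ map into the convex hull of $e_1,\dots,e_N$ with mean value $m$. No material is prescribed in advance on any part of $\Omega$.

### 2.2. The density function and the elasticity tensor

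The density $\rho(\varphi)>0$ and the symmetric positive definite tensor $\mathbb C(\varphi)$ depend continuously on $\varphi$. We write $\rho_i=\rho(e_i)$ and $\mathbb C_i=\mathbb C(e_i)$.

Let $G_m$ be the closure of the set of homogenized tensors of periodic mixtures with volume fractions $m$. We use the following standard facts [1, 17, 21].

* A laminate of composites is again a composite, with the averaged volume fractions.
* Every piecewise constant field with values in $G_m$ is the $H$-limit of $\mathbb C(\varphi_l)$ for sharp designs $\varphi_l\overset{*}{\rightharpoonup}m$.
* $H$-convergence of the stiffness and weak-$*$ convergence of the density imply convergence of each eigenvalue of (1.1).

Our only assumption on the materials is the following.

> **(H)** The interior of $G_m$ contains a tensor $\mathbb C_0$. If $d=3$, it is invariant under the reflection in some plane.

**Lemma 2.1 (Admissible materials).** *If $d=3$, suppose that all $\mathbb C_i$ have a common mirror plane. Then (H) holds if $\mathbb C_1,\mathbb C_2$ are isotropic with different bulk moduli and different shear moduli. It also holds for all pairs $(\mathbb C_1,\mathbb C_2)$ outside a proper algebraic subset of the pairs under consideration.*

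**Proof.** We use the method of Grabovsky, Milton and Sage [11]. For a unit vector $\nu$, let $Q(\nu)$ be the acoustic tensor of $\mathbb C_1$, and put

$$
\Gamma(\nu)e=(\nu\otimes Q(\nu)^{-1}e\nu)^{\rm sym},\qquad
W_\nu(\mathbb C)=(\mathbb C-\mathbb C_1)\big(I+\Gamma(\nu)(\mathbb C-\mathbb C_1)\big)^{-1}.
$$

The map $W_\nu$ is a diffeomorphism onto its image, and it turns lamination with normal $\nu$ into averaging [17, Chs. 9 and 17]. Consider the pairs $(W_\nu(\mathbb C),\vartheta)$, where $\mathbb C$ is a composite of the first two materials containing the fraction $\vartheta$ of the second. They form a convex set containing $0$. Let $\mathcal K_\nu$ be its span.

The rational map $S\mapsto S\big(I+(\Gamma(\nu')-\Gamma(\nu))S\big)^{-1}$, acting on the first component, sends an open subset of $\mathcal K_\nu$ into $\mathcal K_{\nu'}$. Hence it does so on all of $\mathcal K_\nu$, wherever it is defined. Expansion at $0$ shows that $\mathcal K_\nu$ is independent of $\nu$ and closed under

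$$
(S,\vartheta),(S',\vartheta')\mapsto(S\Delta S'+S'\Delta S,\,0),\qquad
\Delta\in\mathcal A:=\operatorname{span}\{\Gamma(\nu')-\Gamma(\nu)\}.\tag{2.1}
$$

Let $\mathcal K$ be the smallest subspace that contains $(W_\nu(\mathbb C_2),1)$ and is closed under (2.1). We show that it is the whole space in the isotropic case.

By the geometric series and rational continuation, $\mathcal K$ is invariant under $S\mapsto S(I+\Delta S)^{-1}$. Replacing $\Gamma(\nu)$ by its spherical mean in this way, we find $(S_0,1)\in\mathcal K$ with $S_0$ isotropic and invertible. Moreover,

$$
e:\Gamma(\nu)e=\alpha|e\nu|^2-\beta(\nu\cdot e\nu)^2\qquad\text{with }\alpha>\beta>0.
$$

We complexify and take $Z=\zeta\otimes\zeta$ with $\zeta\cdot\zeta=0$. Integration against $(\zeta\cdot\nu)^4$ gives $Z\otimes Z\in\mathcal A$. Then (2.1) produces $Z\otimes Z$ and $(\zeta\cdot\zeta')^2(Z\otimes Z'+Z'\otimes Z)$, which span the symmetric operators on deviators. Since $\Gamma(\nu)I=(\alpha-\beta)\nu\otimes\nu$, the tensors $S_0\Delta S_0$ supply all $S=e\otimes I+I\otimes e$ with $e$ deviatoric. A suitable $S\Delta S$ supplies the remaining entry. Thus $\mathcal K$ is the whole space.

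This conclusion is witnessed by a nonzero determinant that is rational in $(\mathbb C_1,\mathbb C_2)$. It therefore persists outside a proper algebraic subset.

The convex set above now has interior points in each slice $0<\vartheta<1$. Laminating with the other materials gives an interior point of $G_m$. If $d=3$, we laminate this point with its mirror image, in equal proportions and parallel to the mirror plane. The result is a symmetric interior point. ∎

### 2.3. The main result

**Theorem 2.2 (Resonance-free designs).** *Suppose that (H) holds. Then there are $c,\omega_0>0$ such that for every $\omega\ge\omega_0$ there exist a sharp design and a phase-field design for which (1.1) has no eigenvalue in*

$$
[(1-c)\omega^2,\,(1+c)\omega^2].
$$

*In particular,*

$$
1<\limsup_{j\to\infty}\ \sup_\varphi\ \frac{\lambda^\varphi_{j+1}}{\lambda^\varphi_j}<\infty .
$$

The upper bound follows from the min-max principle, which gives $\lambda_j^\varphi\asymp j^{2/d}$ for large $j$, uniformly in $\varphi$. The order of the gap is thus optimal.

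**Remark 2.3.** Some hypothesis on the materials is necessary. Suppose that they are isotropic with equal densities and equal shear moduli. Then divergence-free wave packets show that every sharp design has an eigenvalue within $O(\omega)$ of $\omega^2$.

### 2.4. Periodic structures

For a domain $\mathcal D\subset\mathbb R^d$ with a clamped boundary part, let $\|\cdot\|_1$ and $\|\cdot\|_{-1}$ be the norms of $H^1_D(\mathcal D)$ and its dual. Given $\Lambda>0$, we define

$$
\langle Au,w\rangle=\int_{\mathcal D}\mathbb C\,Bu\cdot\overline{Bw}-\Lambda\rho\,u\cdot\overline w .
$$

The associated self-adjoint operator in $L^2_\rho$ is $L=\rho^{-1}B^*\mathbb CB$. We need three systems.

* **(S1)** Elasticity, with $B=\mathcal E$.
* **(S2)** Antiplane shear, with $d=2$, scalar $u$ and $B=\nabla$.
* **(S3)** For $d=2$, real $k\ne0$ and $u=(u',u_3)$, the operator $B=(B_1,B_2)$ with
$$
B_1u=(\mathcal E(u'),-ku_3),\qquad B_2u=\nabla u_3+ku'.
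$$
Here $\mathbb C=\operatorname{diag}(\mathbb C^{(1)},\mathbb C^{(2)})$.

In (S1) and (S2) we put $B_1=B$. All three systems have real coefficients. A *perturbation* is a real symmetric field $V$ added to $\mathbb C$. In (S3) it is required to be block diagonal.

We call $A$ *$c$-insulating on $U$* if

$$
\|Au\|_{-1}\ge c\|u\|_1\quad\text{for all }u\in H^1_D(\mathcal D)\text{ supported in }U.
$$

If this holds for all $u\in H^1_D(\mathcal D)$, we say that there is a *gap at $\Lambda$*. By Korn's inequality, this is equivalent to $\Lambda\notin\sigma(L)$.

In a *periodic structure of rank $p$*, the domain $\mathcal D$ is the whole space, a half-space or a wedge, and each face is clamped or free. The domain and its faces are invariant under the span of independent vectors $\tau_1,\dots,\tau_p$, which are periods of $(\mathbb C,\rho)$. We write $x=\sum y_i\tau_i+z$ with $z$ orthogonal to all $\tau_i$. The *cells* are the lattice translates of $\mathcal D\cap\{0<y_i<1\text{ for all }i\}$.

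The medium is assumed to be *polyhedral*: it takes finitely many values and is constant on the *pieces* of a locally finite partition of each cell into convex polyhedra. The structure is *confined* if $A$ is insulating on $\{|z|>R\}$ for some $R$. This is no restriction when $p=d$.

**Theorem 2.4 (Density of structures with a gap).** *Consider a confined periodic structure of rank $p\in\{1,2\}$, and let $\eta>0$. Then there is a polyhedral perturbation $V$ with $\|V\|_\infty<\eta$ such that $\mathbb C+V$ has a gap at $\Lambda$. It is periodic under a sublattice of finite index and vanishes for large $|z|$.*

**Theorem 2.5 (Three-dimensional crystals).** *Let $d=3$ and $\Lambda,\eta>0$. Let $(\mathbb C_0,\rho_0)$ be constant, and let $\mathbb C_0$ have a mirror plane spanned by rational vectors. Then there is a triply periodic polyhedral $V$ with rational periods and $\|V\|_\infty<\eta$ such that $\mathbb C_0+V$ has a gap at $\Lambda$.*

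## 3. Analysis of the state equation

### 3.1. Localization

By the Floquet transform, insulation on a periodic set passes to every Bloch fibre. The next lemma holds for the fibres as well. Its constants depend only on $c$, $\Lambda$, the coefficient bounds and the Korn constant.

**Lemma 3.1 (Properties of insulating sets).**

*(a) Insulation on $U$ is stable under small changes of $\Lambda$ and uniformly small changes of $\mathbb C$. Up to a fixed factor, its constant depends only on the structure in the $1$-neighbourhood of $U$.*

*(b) There is $\ell$ such that $A$ is insulating on $U$ whenever it is $c$-insulating on every ball of radius $\ell$ that meets $U$.*

*(c) If $A$ is $c$-insulating on a slab of width $w$ and $Au=0$, then the $H^1$ norm of $u$ on the middle third is at most $Ce^{-w/C}\|u\|_1$.*

*(d) Let $A$ be $c$-insulating outside a set $Z$. Then there are $c_0,R>0$ such that*

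$$
\|u\|_1\le C\|u\|_{L^2(\{\operatorname{dist}(\cdot,Z)<R\})}
$$

*on the spectral subspace of $L$ for $[\Lambda-c_0,\Lambda+c_0]$.*

**Proof.** The first part of (a) is clear, and the second follows by cutting off test functions. For Lipschitz $\chi$ we have

$$
\|A(\chi u)-\chi Au\|_{-1}\le C\|\nabla\chi\|_\infty\|u\|_{H^1(\operatorname{supp}\nabla\chi)}.\tag{3.1}
$$

For (b), take a partition of unity with bounded overlap and $|\nabla\chi_j|\le C/\ell$. Then

$$
\|u\|_1^2\le C\sum_j\|\chi_ju\|_1^2\le Cc^{-2}\big(\|Au\|_{-1}^2+\ell^{-2}\|u\|_1^2\big).
$$

For (c), let $\mu(r)$ be the $H^1$ norm of $u$ on the part of the slab at distance more than $r$ from its sides. By (3.1), $\mu(r+\ell)\le C\ell^{-1}\mu(r)$. We iterate this with a fixed large $\ell$.

In (d) we have $\|u\|_1\le C\|u\|_{L^2}$ and $\|Au\|_{-1}\le Cc_0\|u\|_{L^2}$. Let $\chi$ rise from $0$ near $Z$ to $1$ at distance $R$. Then (3.1) gives $\|\chi u\|_1\le C(c_0+R^{-1})\|u\|_{L^2}$, and the claim follows. ∎

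### 3.2. Orders of magnitude

Our constructions depend on an integer $n\to\infty$, and one large $n$ will suffice in the end. To avoid repeated extraction of subsequences, we fix a free ultrafilter on $\mathbb N$. Statements about sequences are meant to hold for a set of $n$ in this ultrafilter. A quantity is called

* *moderate* if its modulus is at most $\exp((\log n)^C)$ for some $C$;
* *appreciable* if its modulus is at least $\exp(-(\log n)^C)$ for some $C$;
* *negligible* if it is not appreciable.

For functions these terms refer to the supremum norm. Note that $e^{-cn}$ is negligible. A bound is uniform over a family as soon as it holds for every selection of one member for each $n$.

**Lemma 3.2 (Analytic functions).** *Consider sequences of holomorphic functions on a fixed connected complex neighbourhood $U$ of a closed real ball $D$, moderate on each compact subset of $U$.*

*(a) If such a function is negligible on a real ball in $D$ of appreciable radius, then it is negligible on every compact subset of $U$. Consequently, a product of two non-negligible functions is non-negligible.*

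*(b) Let $K(x,x')=\sum_{i=1}^rf_i(x)h_i(x')$, with $r$ fixed and $f_i,h_i$ of this type. Suppose that all $x'$-derivatives of $K$ of order less than $r$ are negligible at $x'=x\in D$. Then $K$ is negligible on $\frac12D\times\frac12D$.*

**Proof.** (a) Let $s$ be the radius, which we may assume to be small. The two-constants theorem, applied in one variable at a time, gives negligibility on a polydisc of radius comparable to $s$. The three-circles theorem transfers this to a polydisc of fixed radius, with an interpolation exponent at least $c/|\log s|\ge(\log n)^{-C}$. Such a power of a negligible quantity is negligible. A finite chain of polydiscs proves the first claim. The second follows because a non-negligible function has an appreciable lower bound on some ball of appreciable radius.

(b) Given two points of $\frac12D$, restrict both variables to the chord of $D$ through them, parametrized by $[0,1]$. By (a), the moderate analytic functions of one variable, modulo negligible ones, form a differential integral domain. It contains the field $\mathbb K$ of moderate numbers modulo negligible ones.

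The constants of its fraction field are exactly $\mathbb K$. Indeed, suppose that $f'g-fg'$ is negligible and $g$ is not. Then $f/g$ is constant up to a negligible error on some interval of appreciable length. By (a), $f=\gamma g$ with $\gamma\in\mathbb K$.

We may rewrite $K$ so that the $h_i$ are independent over $\mathbb K$. By the Wronskian criterion for differential fields, their Wronskian is nonzero. The equations $\sum_if_ih_i^{(j)}=0$ for $j<r$ therefore give $f_i=0$. ∎

### 3.3. The singularity of the fundamental solution

Consider one of (S1)–(S3) with constant coefficients. Let $A^{-1}$ denote the parametrix obtained by inverting the symbol for large $|\xi|$, with an even cut-off. For real vectors $a,b$ in the target space of $B_1$, let $g_{ab}$ be the convolution kernel of $a\cdot B_1A^{-1}B_1^*b$. It is real.

**Lemma 3.3 (Smooth terms cannot cancel the singularity).** *There is a basis $\mathcal B$ of the target space of $B_1$ such that the following holds for all but finitely many $\Lambda$.*

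*Let $a,b\in\mathcal B$, and form $g_{ab}$ at parameters $\Lambda_n\to\Lambda$. Let $f,S$ have moderate derivatives of all orders on a fixed ball around $0$. Suppose that $fg_{ab}+S$ is negligible on $\{s\le|y|\le2s\}$ for every small appreciable $s$. Then all derivatives of $f$ at $0$ of order at most $7$ are negligible.*

**Proof.** The symbol of $g_{ab}$ has an expansion $\sum\gamma_i$, where $\gamma_i$ is homogeneous of degree $-i$ and polynomial in $\Lambda$. Correspondingly $g_{ab}\sim\sum g_i$, with remainders of arbitrarily high smoothness [23, Ch. 7]. Each $g_i$ is polynomial in $\Lambda$. It is the sum of a homogeneous function of degree $i-d$ and of $\log|y|$ times a homogeneous polynomial of that degree.

Let $\beta(\xi)$ and $Q(\xi)$ be the principal symbols of $B_1$ and $B^*\mathbb CB$. The spherical mean of $\gamma_2$ is affine in $\Lambda$, and its slope is the mean of $\rho\,a\cdot\beta Q^{-2}\beta^*b$. This is a nonzero positive semidefinite form in $(a,b)$. We choose $\mathcal B$ so that it is nonzero on all pairs of basis vectors. Then $\gamma_2$ has nonzero mean for all but finitely many $\Lambda$.

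For these $\Lambda$, the function $g_2$ is not rational. If $d=2$, it contains a logarithm. If $d=3$, it is nonzero, even and homogeneous of degree $-1$, whereas a homogeneous rational function of odd degree is odd.

Absorb $f$ times a sufficiently smooth remainder into $S$. Let $f_j,S_j$ be the homogeneous Taylor terms, with $S_j=0$ for $j<0$. Then

$$
fg_{ab}+S=\sum_{j=0}^9\Phi_j+O(M|y|^{9-d+2/3}),\qquad
\Phi_j=\sum_{i\le j}f_{j-i}g_i+S_{j-d},
$$

with $M$ moderate. Each $\Phi_j$ lies in a fixed, finite-dimensional, dilation-invariant space of functions of degree $j-d$, with at most one logarithm. These spaces are independent on $\{1\le|y|\le2\}$. Rescaling the hypothesis thus bounds each $\Phi_j$ by $CMs^{1/2}$ plus a negligible term. Since $s$ is an arbitrary appreciable number, all $\Phi_j$ are negligible.

The exact equations $\Phi_0=\dots=\Phi_9=0$ imply $f_0=\dots=f_7=0$. Otherwise, let $j_0\le7$ be minimal with $f_{j_0}\ne0$, and let $i_0\le2$ be minimal with $g_{i_0}$ not rational. The equation $\Phi_{j_0+i_0}=0$ would then express $g_{i_0}$ as a rational function.

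These equations form a finite linear system with coefficients polynomial in $\Lambda$. Hence the coefficients of $f_0,\dots,f_7$ are linear combinations of those of the $\Phi_j$, with factors rational in $\Lambda$. Excluding their poles finishes the proof. ∎

### 3.4. Waveguides

A *sequence of waveguides* consists of periodic structures on a fixed domain $\mathcal D$, with cells defined by fixed vectors $\tau_1,\dots,\tau_p$, where $p\le3$, such that:

* the $n$-th medium has the periods $\tau_p$ and $T_n\tau_i$ for $i<p$, with integers $T_n\le Cn$;
* its restriction to each cell belongs, up to translation, to a fixed finite list of polyhedral media;
* the structures are confined, uniformly in $n$.

A perturbation is *fibred* if it has the same periods. We write $L_V(\theta,\kappa)$ for the perturbed operator with Bloch multipliers $e^{i\theta_i}$ under $T_n\tau_i$ and $e^{i\kappa}$ under $\tau_p$. We call $\theta$ the *twist*. By Lemma 3.1(d), the spectrum near $\Lambda$ is discrete for small $V$. The eigenvalues there are uniformly Lipschitz in $\kappa$.

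We assume that $\Lambda$ is not exceptional in Lemma 3.3 for any piece. In case (S3) we also assume that $\Lambda\rho$ is not an eigenvalue of $k^2\mathbb C^{(2)}$ in any piece. This excludes finitely many values.

**Lemma 3.4 (Sampling).** *There are $c_0>0$ and, in each cell of the list, finitely many* sample points *interior to the pieces, with the following property.*

*Let $\ell_1,\dots,\ell_P$, with $P\le Cn^2$, be the functionals $\ell_l(u)=a_l\cdot Bu(x_l)$. Here $x_l$ runs through the sample points of one period and $a_l$ through the coordinate vectors. On the spectral subspace $X$ of $L_0(\theta,\kappa)$ for $[\Lambda-c_0,\Lambda+c_0]$ we have*

$$
c\|u\|^2\le\sum_l|\ell_l(u)|^2\le C\|u\|^2.\tag{3.2}
$$

*The upper bound also holds for the sum of the squared $C^2$ norms of $u$ near the sample points.*

**Proof.** By Lemma 3.1(d), a fixed fraction of the mass of $u$ lies in a bounded range of $z$. By the Sobolev inequality in each cell, little mass lies close to the boundaries of the pieces. Hence $\|u\|\le C\|\chi u\|$, where in each cell $\chi$ is a fixed cut-off with compact support in the open pieces.

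Testing $(L_0-\Lambda)u=O(c_0\|u\|)$ with $\chi^2u$ gives

$$
\|\chi u\|^2\le C\|Bu\|_{L^2(\operatorname{supp}\chi)}\|u\|+Cc_0\|u\|^2.
$$

For small $c_0$ we obtain $\|u\|\le C\|Bu\|_{L^2(\operatorname{supp}\chi)}$.

All powers of $L_0$ are uniformly bounded on $X$. By interior regularity, the squared $C^2$ norms of $u$ near $\operatorname{supp}\chi$, summed over the cells, are at most $C\|u\|^2$. We may therefore replace the last integral by a Riemann sum of fixed small mesh. ∎

In each cell of the list we fix a *probe ball* $D$ such that $2D$ is compactly contained in one piece and its closure avoids the sample points.

**Lemma 3.5 (Unique continuation).** *Let $\Lambda_n\to\Lambda$. Let $V$ be fibred, tend to $0$ uniformly, and be supported in shrinking neighbourhoods of the sample points.*

*(a) Let $u$ solve the perturbed equation at $\Lambda_n$, with moderate $H^1$ norm on each cell. Suppose that $B_1u$ is negligible on $\frac12D$ for some probe ball $D$, which we translate to a fixed position. Then $u$ is negligible on every fixed compact subset of the open pieces that avoids the sample points.*

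*(b) For every normalized eigenfunction $\psi$ of $L_V(\theta,\kappa)$ with eigenvalue $\Lambda_n$, there is a probe ball $D$ such that $B_1\psi$ is appreciable on $\frac12D$.*

**Proof.** (a) Away from the sample points, $u$ solves an elliptic system with constant coefficients in each piece. It thus extends holomorphically with moderate bounds.

In (S1) and (S2), the equation $\Lambda_n\rho u=B^*\mathbb CBu$ shows that $u$ is negligible on $D$. In (S3), the component $u_3$ is negligible, and the equation shows that $(k^2\mathbb C^{(2)}-\Lambda_n\rho)u'$ is negligible. So again $u$ is negligible on $D$. Lemma 3.2(a) propagates this through the piece.

Near an interior point of a flat interface, the solution on either side extends analytically across it, with bounds in terms of its $H^1$ norm. This is boundary analyticity [19, §6.6], applied after reflecting one side onto the other. By Lemma 3.2(a) and the transmission conditions, the Cauchy data on the second side are negligible in an analytic norm. The Cauchy–Kovalevskaya estimate makes $u$ negligible on a ball in the second piece. Finitely many such steps prove (a).

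(b) As in Lemma 3.4, a fixed fraction of the mass of $\psi$ lies in compact sets of the kind considered in (a), one in each cell. There are at most $Cn^2$ cells, so $\psi$ is appreciable on one of these sets. Now apply (a). ∎

## 4. Perturbation of the Bloch eigenvalues

We fix a sequence of waveguides and a twist $\theta$, which we omit from the notation. We consider two cases.

* In the *real case*, every $\theta_i$ is $0$ or $\pi$. This includes $p=1$.
* In the *complex case*, $p=2$, $T_n=1$, the medium is independent of $n$, and $\theta\notin\pi\mathbb Z$.

### 4.1. Simplicity of the eigenvalues

We call $L_V$ *regular at $\Lambda_n$* if there is an appreciable $s$ with the following property. For every $\kappa$, the interval $(\Lambda_n-s,\Lambda_n+s)$ contains at most one eigenvalue $E(\kappa)$, counted with multiplicity, and this eigenvalue satisfies $|E'(\kappa)|\ge s$.

**Lemma 4.1 (Simple and transversal crossings).** *There are $\Lambda_n\to\Lambda$ and a continuous perturbation $V_1$ as in Lemma 3.5 such that $L_{V_1}$ is regular at $\Lambda_n$.*

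**Proof.** Put $r=n^{-8}$, $\delta=r^{2d+1}$ and $s_0=\delta r$. Let $\beta_r$ be a mollifier of radius $r$, and let $t_l$ be independent and uniformly distributed in $[0,1]$. Define $V_1$ as the periodic extension of

$$
\delta\sum_lt_l\,\beta_r(x-x_l)\,a_l\otimes a_l .
$$

Then $\|V_1\|_\infty^2\le Cs_0$. By Lemma 3.4, the compression of $L_{V_1}(\kappa)$ to $X$ differs by $O(s_0)$ from

$$
H=L_0(\kappa)|_X+\delta\sum_lt_l\,\phi_l\phi_l^*,
$$

where $\phi_l\in X$ represents $\ell_l$.

Consider a normalized eigenfunction of $L_{V_1}(\kappa)$ with eigenvalue within $c_0/2$ of $\Lambda$. Its component orthogonal to $X$ has $H^1$ norm $O(\|V_1\|_\infty)$. Its projection onto $X$ is therefore a quasimode of $H$ with error $O(s_0)$.

Let $\mathcal N$ be the number of eigenvalues of $H$ in an interval $I$. We follow the proof of Minami's estimate by Combes, Germinet and Klein [5]. By (3.2),

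$$
\mathcal N\le C\sum_l\langle\phi_l,1_I(H)\phi_l\rangle .
$$

By rank-one spectral averaging, the mean of the $l$-th term over $t_l$ is at most $|I|/\delta$. Thus $\mathbf E\mathcal N\le CP|I|/\delta$. By interlacing, $\mathcal N-1\le\mathcal N_l$, where $\mathcal N_l$ is the count after independent resampling of $t_l$. Multiplying the $l$-th term by $\mathcal N_l$ and averaging gives

$$
\mathbf P(\mathcal N\ge2)\le\mathbf E[\mathcal N(\mathcal N-1)]\le C(P|I|/\delta)^2.\tag{4.1}
$$

Take a grid of values of $\kappa$ with mesh $s_0$, and let $|E_0-\Lambda|\le1/n$. Suppose that some $L_{V_1}(\kappa)$ has two eigenvalues within $s_0$ of $E_0$. Then $H$ has two eigenvalues within $Cs_0$ of $E_0$ at some grid point. This can happen only at grid points where $L_0(\kappa)$ has an eigenvalue within $C\delta$ of $E_0$.

Since $\dim X\le P$, averaging over $E_0$ gives a value for which there are at most $CPn/r$ such points. By (4.1), the total probability is at most $CP^3nr\le C/n$. We fix $E_0$ and $V_1$ such that $(E_0-s_0,E_0+s_0)$ never contains two eigenvalues.

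Wherever $|E(\kappa)-E_0|<s_0/2$, we now have $|E'|\le C$ and $|E''|\le C/s_0$. Let $\varepsilon=1/100$, and divide the circle into intervals whose length $h$ is a small multiple of $s_0^2$. Call an interval bad if it contains a point with $|E-E_0|\le s_0/3$ and $|E'|\le\varepsilon s_0$.

On a bad interval we have $|E'|\le2\varepsilon s_0$. The $\varepsilon s_0h$-neighbourhoods of the images of all bad intervals thus have total length at most $8\pi\varepsilon s_0<s_0/2$. Choose $\Lambda_n$ outside them with $|\Lambda_n-E_0|<s_0/4$, and put $s=\varepsilon s_0h$. ∎

The values $\kappa_j$ at which $\Lambda_n$ is an eigenvalue are called *Fermi points*. We write $\psi_j$ for the normalized eigenfunctions and $v_j=E'(\kappa_j)$. By regularity, the Fermi points are appreciably separated, so their number is moderate. Following an eigenvalue until it crosses $\Lambda_n$ gives

$$
\operatorname{dist}\big(\Lambda_n,\sigma(L_{V_1}(\kappa))\big)\ge s\min\{1,\operatorname{dist}(\kappa,\{\kappa_j\})\}.\tag{4.2}
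$$

Regularity persists under further fibred perturbations below some appreciable size. Indeed, the eigenvalue and its projection are holomorphic in $(\kappa,V)$ on balls of appreciable radius. By the implicit function theorem, each $\kappa_j(V)$ is analytic with moderate derivatives.

We next group the Fermi points in pairs $\{j,j'\}$ with $v_jv_{j'}<0$.

In the real case we take $\kappa_{j'}=-\kappa_j$ and $\psi_{j'}=\overline{\psi_j}$. Then $v_{j'}=-v_j$, so $j'\ne j$.

In the complex case, $\sum_j\operatorname{sign}v_j$ is the spectral flow of $\kappa\mapsto L_{V_1}(\theta,\kappa)$ through $\Lambda_n$. By homotopy invariance it does not depend on $\theta$. At $\theta=0$ it equals its own negative, by complex conjugation. Thus it vanishes, and we choose any pairing.

### 4.2. Removal of resonances

A grating with wave number $\kappa_{j'}-\kappa_j$ couples $\psi_j$ to $\psi_{j'}$. We now make sure that it couples no other waves.

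**Lemma 4.2 (Non-resonance).** *Given any appreciable bound, there is a continuous fibred perturbation $V_2$ below this bound, supported in the probe balls, such that the Fermi points of $L_{V_1+V_2}$ satisfy*

$$
\operatorname{dist}(\kappa_l+\kappa_{j'}-\kappa_j-\kappa_i,\,2\pi\mathbb Z)\ \text{ is appreciable whenever }(l,i)\ne(j,j').\tag{4.3}
$$

**Proof.** As independent variables we take all $\kappa_j$ in the complex case, and one from each pair in the real case. Each expression in (4.3) has the form

$$
R=\sum_j\alpha_j\kappa_j,\qquad\alpha_j\in\mathbb Z,\quad0<\sum_j|\alpha_j|\le4.
$$

We first show that the Hessian of $R$ with respect to $V_2$, at $V_2=0$, is appreciable.

Choose $j_0$ with $\alpha_{j_0}\ne0$, and a probe ball $D$ for $\psi_{j_0}$ as in Lemma 3.5(b). Let $a,b\in\mathcal B$, and consider

$$
V_2=t\,f\,a\otimes a+t'f'\,b\otimes b,
$$

where $f,f'$ are continuous with disjoint supports in $\frac32D$. Write $e_j=B_1\psi_j$. At $\kappa_j$, second-order perturbation theory gives

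$$
\partial_t\partial_{t'}E=-2\operatorname{Re}\iint f(x)f'(x')\,\overline{a\cdot e_j(x)}\;G_j(x,x')\;b\cdot e_j(x')\,dx\,dx'.
$$

Here $G_j$ is the kernel of $a\cdot B_1\mathcal R_jB_1^*b$, and $\mathcal R_j$ is the reduced inverse of the fibre of $A$ at $\Lambda_n$.

The norm of $\mathcal R_j$ is moderate. On $2D\times2D$, the difference between its kernel and the parametrix solves the elliptic system in each variable, with a smooth moderate right-hand side. Hence $G_j(x,x')-g_{ab}(x-x')$ is smooth, with moderate derivatives on compact subsets.

We now differentiate the equation $E(\kappa_j(V_2),V_2)=\Lambda_n$. All terms other than $\partial_t\partial_{t'}E$ are built from the functions $|a\cdot B_1\psi|^2$ and $|b\cdot B_1\psi|^2$, their $\kappa$-derivatives, and moderate numbers. Their kernels are smooth and moderate. Therefore

$$
\partial_t\partial_{t'}R=\iint f(x)f'(x')\big[K_{ab}(x,x')g_{ab}(x-x')+S(x,x')\big]\,dx\,dx',
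$$

where $S$ has moderate derivatives and

$$
K_{ab}(x,x')=\sum_j\frac{2\alpha_j}{v_j}\operatorname{Re}\big[\overline{a\cdot e_j(x)}\;b\cdot e_j(x')\big].
$$

Suppose that the Hessian is negligible. Taking for $f,f'$ bumps of arbitrarily small appreciable radius, we see that $K_{ab}g_{ab}+S$ is negligible wherever $|x-x'|$ is appreciable. By Lemma 3.3, the $x'$-derivatives of $K_{ab}$ up to order $7$ are negligible on the diagonal of $D\times D$. Since $K_{ab}$ has rank at most $8$, Lemma 3.2(b) shows that it is negligible on $\frac12D\times\frac12D$.

Choose $x\in\frac12D$ and $a\in\mathcal B$ such that $c_{j_0}$ is appreciable, where $c_j=a\cdot e_j(x)$. The function

$$
w=\sum_j\frac{\alpha_j}{v_j}\big(\overline{c_j}\,\psi_j+c_j\overline{\psi_j}\big)
$$

solves the equation at $\Lambda_n$, and $b\cdot B_1w=K_{ab}(x,\cdot)$ for all $b\in\mathcal B$. By Lemma 3.5(a), $w$ is negligible on each fixed translate of $D$ along $\tau_p$. In the complex case the same holds for translates along both periods.

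In the real case, the at most eight summands of $w$ have appreciably distinct multipliers $e^{\pm i\kappa_j}$ under translation by $\tau_p$. A polynomial in this translation, of degree at most seven and with moderate coefficients, isolates the term containing $\psi_{j_0}$. In the complex case we first remove all conjugate terms by means of the translation by $\tau_1$, using $e^{i\theta}\ne e^{-i\theta}$, and then argue in the same way. It follows that $\psi_{j_0}$ is negligible on $D$, which is a contradiction.

By polarization, each $R$ thus has an appreciable second derivative $Q_R$ in some direction $W_R$ with $\|W_R\|_\infty\le1$. Put

$$
V_2=\sigma\sum_Rt_RW_R,
$$

with independent uniform $t_R\in[0,1]$. The number of expressions $R$ and their third derivatives are moderate. For small appreciable $\sigma$, each $R$ therefore varies by less than $1$, and $|\partial_{t_R}^2R|\ge\sigma^2|Q_R|/2$ throughout. Hence

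$$
\mathbf P\big(\operatorname{dist}(R,2\pi\mathbb Z)<\varepsilon\big)\le C\sqrt{\varepsilon/(\sigma^2|Q_R|)}.
$$

For a sufficiently small appreciable $\varepsilon$, these probabilities sum to less than $1$. ∎

### 4.3. Opening the gap

**Proposition 4.3 (Gaps in waveguides).** *Let $\Lambda,\eta>0$.*

*(a) Consider a confined periodic structure of rank $p\le2$ and a twist $\theta$. There is a polyhedral $V$ with $\|V\|_\infty<\eta$ such that the $\theta$-twisted operator of $\mathbb C+V$ has a gap at $\Lambda$. It is periodic under $\tau_i$ for $i<p$ and under a multiple of $\tau_p$.*

*(b) Consider a sequence of waveguides with the following* barrier property*. For each $\kappa$ and each $i<p$, there is a slab $\{y_*<y_i<y_*+cn\}$ on which the $(\theta,\kappa)$-fibres of $A$ are $c$-insulating for all $\theta$. Here $c$ is independent of $n$ and $\kappa$. Then, for some $n$, a periodic polyhedral perturbation of size less than $\eta$ gives the $n$-th structure a gap at $\Lambda$. Its periods are multiples of the $\tau_i$.*

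**Proof.** It suffices to open a gap at some $\Lambda'$ arbitrarily close to $\Lambda$, because multiplying the stiffness by $\Lambda/\Lambda'$ moves it back. In particular, we may avoid the exceptional values of Section 3.4. It also suffices to find a continuous perturbation with bounded support in $z$, since it can be approximated uniformly by polyhedral ones.

In (a) we use the constant sequence of waveguides. In (b) we begin with $\theta=0$. In both cases we apply Lemma 4.1.

*Step 1: The couplings.* For each pair $\{j,j'\}$, there is a probe ball on which both $e_j$ and $e_{j'}$ are appreciable. In the real case they are conjugate, and in the complex case there is only one probe ball.

By Lemma 3.2(a), the product $|e_j||e_{j'}|$ is appreciable there. So is the tensor $(\overline{e_j}\otimes e_{j'})^{\rm sym}$, whose norm is at least $|e_j||e_{j'}|/\sqrt2$. We cut off and normalize its real or imaginary part. This gives a continuous perturbation $W_j=W_{j'}$, supported in the probe ball, such that $\|W_j\|_\infty\le1$ and

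$$
b_j=\int W_j\,e_j\cdot\overline{e_{j'}}\quad\text{is appreciable.}
$$

We apply Lemma 4.2 with a bound so small that this remains true and regularity is preserved.

*Step 2: The gratings.* Choose $\tilde\kappa_j\in2\pi\mathbb Q$ at negligible distance from $\kappa_j$. Extend $W_j$ periodically in the directions $T_n\tau_i$, $i<p$, and put

$$
V_3(x)=\delta\sum_j\sum_{l\in\mathbb Z}e^{il(\tilde\kappa_{j'}-\tilde\kappa_j)}W_j(x-l\tau_p).
$$

This field is real and periodic. Its $j$-th term shifts the Bloch variable by $\tilde\kappa_{j'}-\tilde\kappa_j$. In what follows, $M$ denotes moderate numbers independent of the small appreciable parameter $\delta$.

In the direct integral over $\kappa$, let $\Pi$ project onto the eigenfunctions of the crossing branches for

$$
\kappa=\tilde\kappa_j+\xi,\qquad|\xi|<\delta^{2/3}.
$$

By (4.2), the inverse of $L_{V_1+V_2}-\Lambda_n$ on the complement has norm at most $M\delta^{-2/3}$, also as a map from $H^{-1}$ to $H^1$. Since $\|V_3\|_\infty\le M\delta$, this block stays invertible after adding $V_3$. Its contribution to the Schur complement is $O(M\delta^{4/3})$.

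By (4.3), the compression of $V_3$ to the range of $\Pi$ couples only $j$ with $j'$. Taylor expansion in $\xi$ shows that, up to $O(M\delta^{4/3})$, the Schur complement acts on each pair by multiplication with

$$
\begin{pmatrix}v_j\xi&\delta\overline{b_j}\\ \delta b_j&v_{j'}\xi\end{pmatrix}.
$$

The determinant is $-|v_jv_{j'}|\xi^2-\delta^2|b_j|^2$, so the inverse has norm at most $M/\delta$. For sufficiently small appreciable $\delta$, the Schur complement is invertible. This proves (a).

*Step 3: Other twists.* In (b), the barrier property persists under the small fibred perturbation $V_1+V_2$. By Lemma 3.1(c), every normalized eigenfunction with eigenvalue near $\Lambda$ is $O(e^{-n/C})$ in the middle of its barrier slabs.

Let $\zeta_i(y_i)$ increase by $1$ across one layer of cells in the middle of each periodic copy of the $i$-th slab, and be constant between these layers. Multiplication by $\exp(i\sum\theta_i\zeta_i)$ is unitary from twist $0$ to twist $\theta$. Both this map and its inverse send these eigenfunctions to quasimodes with negligible error.

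Hence the eigenvalues near $\Lambda_n$, counted with multiplicity, depend only negligibly on $\theta$. Their second derivatives in $\kappa$ are moderate, so their first derivatives also depend only negligibly on $\theta$. Thus every twist is regular, with the same Fermi points and velocities up to negligible errors.

The eigenvalues are appreciably isolated, so the eigenfunctions agree with the transplanted ones up to a phase and a negligible error. A probe ball on which an eigenfunction is appreciable lies outside its transition layers. Therefore $|b_j|$ also changes only negligibly.

Step 2 now applies to all $\theta$ uniformly, with the same $V_3$. This proves (b). ∎

## 5. Gaps for periodic structures

**Proof of Theorem 2.4.** We may assume that $\eta$ is so small that perturbations of this size preserve confinement, with uniform constants. For $p=1$, Proposition 4.3(a) gives a gap.

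Let $p=2$. For each Bloch parameter $\kappa$ in the direction $\tau_2$, apply Proposition 4.3(a) with the two directions interchanged and with the bound $\eta/2$. The resulting gap persists for nearby $\kappa$. By compactness we obtain closed intervals $I_1,\dots,I_J$ covering the circle, and $\tau_2$-periodic perturbations $V^1,\dots,V^J$. For $\kappa\in I_j$, the $\kappa$-fibre of $\mathbb C+V^j$ has a gap at $\Lambda$, with a uniform constant.

Define

$$
\mathbb C_n=\mathbb C+V^j\quad\text{for }(j-1)n<y_1<jn,
$$

and extend it with period $Jn\tau_1$. Each $V^j$ has a period that is a multiple of $\tau_1$, so only finitely many types of cells occur. Thus $(\mathbb C_n)$ is a sequence of waveguides. For $\kappa\in I_j$, the middle half of the $j$-th layer is a barrier, by Lemma 3.1(a). Proposition 4.3(b), with the bound $\eta/2$, gives a gap.

Finally, we cut the total perturbation off outside a large polyhedral range of $z$. Every ball of the radius required in Lemma 3.1(b) then either sees the uncut medium or lies in the region insulated by confinement. Hence the gap survives. ∎

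**Proof of Theorem 2.5.** Choose orthonormal coordinates in which the mirror plane is $\{x_3=0\}$. Let $\tau_1,\tau_2$ be vectors spanning this plane that are rational in the original coordinates. We may assume that $\eta$ is small.

For a mirror-symmetric medium independent of $x_3$, the substitution $(u_1,u_2,iu_3)e^{ikx_3}$ turns $A$ into a planar operator $A^k$. It is of type (S3) if $k\ne0$. For $k=0$ it is the direct sum of systems of types (S1) and (S2). By Korn's inequality there is $k_*$ such that $A^k$ is uniformly coercive for $|k|\ge k_*$, for all such media within $\eta$ of $\mathbb C_0$.

*Step 1: Two wave numbers at a time.* Let $k,k'\in[-k_*,k_*]$. We apply Theorem 2.4 successively to $A^k$ and $A^{k'}$, treating the two summands separately at wave number zero. Each new perturbation is chosen so small that the earlier gaps survive. We obtain a doubly periodic medium within $\eta/3$ of $\mathbb C_0$ for which both operators have a gap.

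This property is open in $(k,k')$. Using a Lebesgue number, we cover $[-k_*,k_*]$ by closed intervals $I_1,\dots,I_J$ and find media $\mathbb C^{ij}$ that have a gap for all $k\in I_i\cup I_j$. After replacing $\tau_1,\tau_2$ by multiples, these are periods of all $\mathbb C^{ij}$.

*Step 2: The interfaces.* Join $\mathbb C^{ij}$ and $\mathbb C^{i+1,j}$ along the line $y_1=0$, with indices taken modulo $J$. For $k\in I_j$ this is a confined structure of rank one.

By Theorem 2.4 and compactness, $I_j$ is covered by closed intervals $I_{j1},\dots,I_{jH}$ with the following property. For each $i$ and $h$, one perturbation of size less than $\eta/3$, supported in a strip, gives this interface a gap for all $k\in I_{jh}$. We treat the interfaces between $\mathbb C^{ij}$ and $\mathbb C^{i,j+1}$ along $y_2=0$ in the same way, for $k\in I_i$.

*Step 3: An array of blocks.* Form a periodic $J\times J$ array of blocks, each with side length $(H+2)n$ cells. Fill the block in column $i$ and row $j$ with $\mathbb C^{ij}$. Divide each side of each block into $H+2$ equal segments. Along the $H$ inner segments, insert the $H$ perturbations of Step 2 in order.

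Let $k\in I_{jh}$, and consider the slab through the middle halves of the $h$-th inner segments in row $j$. For large $n$, each ball of fixed radius meeting this slab sees either a medium $\mathbb C^{ij}$ or one perturbed interface. All of these have a gap at wave number $k$. By Lemma 3.1(b), $A^k$ is insulating on the slab, uniformly in $n$ and $k$. The columns provide barriers in the other direction.

Finally, choose a rational normal vector $\tau_3$ with $|\tau_3|<\pi/k_*$. Each Bloch fibre in this direction contains at most one wave number in $[-k_*,k_*]$, and $A^k$ is coercive for all the others. The arrays thus form a sequence of three-dimensional waveguides of type (S1) with the barrier property. Proposition 4.3(b), with the bound $\eta/3$, completes the proof. ∎

## 6. Eigenvalue optimization in the design domain

The following result requires no symmetry of the material.

**Theorem 6.1 (Removal of all boundary modes).** *Let $(\mathbb C,\rho)$ be a polyhedral elastic medium on $\mathbb R^d$ with $d$ independent rational periods and a gap at $\Lambda$. Let $\eta>0$. Then there are $t_0\in\mathbb N$ and $R,c>0$ with the following property.*

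*For every large $t\in t_0\mathbb N$, there are a number $\Lambda_t$ and a polyhedral perturbation $V_t$, supported within distance $R$ of $\partial(t\Omega)$, such that*

$$
|\Lambda_t-\Lambda|<\eta,\qquad\|V_t\|_\infty<\eta,
$$

*and the structure $(\mathbb C+V_t,\rho)$ on $t\Omega$, clamped on $t\Gamma_D$, has no eigenvalue in $(\Lambda_t-c,\Lambda_t+c)$.*

**Proof.** Choose $t_0$ such that the vertices of $t\Omega$ lie in the period lattice for all $t\in t_0\mathbb N$.

*Facets.* For a facet $F$, consider the crystal in the corresponding half-space, with the boundary condition of $F$. Place the origin at a vertex of $tF$. This model is independent of $t$. It is periodic of rank $d-1$ because the vertices are rational, and it is confined because the crystal has a gap. Theorem 2.4 gives it a gap by means of a perturbation $V_F$ of bounded depth.

We apply $V_F$ at those points on the inner side of $tF$ whose orthogonal projection lies in $tF$. We also replace $t_0$ by a multiple, so that the differences of the vertices of $tF$ are periods of $V_F$.

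*Edges.* Let $d=3$. For an edge $e$, consider the corresponding wedge with the two adjacent facet perturbations in place. This model is again independent of $t$, and it is periodic of rank one.

Far from the edge, every ball of fixed radius sees either the crystal or one corrected half-space. By Lemma 3.1(b), the wedge is confined. Theorem 2.4 gives it a gap by means of a perturbation $V_e$ supported at bounded distance from the edge. We apply $V_e$ at the points whose projection onto the line of $te$ lies in $te$.

Let $V_t$ be the sum of all these perturbations. Their number is fixed, so we can arrange $\|V_t\|_\infty<\eta$.

*Vertices.* Outside balls of a fixed large radius around the vertices of $t\Omega$, the structure agrees locally with one of finitely many models that have a gap. By Lemma 3.1(b) it is insulating there, uniformly in $t$. The Korn constant of $t\Omega$ is bounded for $t\ge1$.

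Lemma 3.1(d) and Rellich's theorem on the fixed neighbourhoods of the vertices now give $c_0\in(0,\eta)$ and $N_0$, independent of $t$, such that $[\Lambda-c_0,\Lambda+c_0]$ contains at most $N_0$ eigenvalues. Hence it contains an open interval of length $2c_0/(N_0+1)$ without eigenvalues. We take its midpoint as $\Lambda_t$. ∎

**Proof of Theorem 2.2.** Let $\mathbb C_0$ be as in (H), and put $\rho_0=\sum m_i\rho_i$. If $d=3$, a small rotation makes the mirror plane rational and keeps $\mathbb C_0$ in the interior of $G_m$.

Take $\Lambda=1$. Theorem 2.4 for $d=2$, or Theorem 2.5 for $d=3$, gives a crystal with density $\rho_0$, rational periods and a gap at $1$. Its stiffness is arbitrarily close to $\mathbb C_0$. We apply Theorem 6.1 and divide the stiffness by $\Lambda_t$. If all perturbations are small enough, the resulting piecewise constant tensor $\mathbb C_t$ takes its values in $G_m$.

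The medium $(\mathbb C_t(tx),\rho_0)$ on $\Omega$ then has no eigenvalue in

$$
[(1-3c)t^2,\,(1+3c)t^2],
$$

where $c>0$ is independent of $t$. Given a large $\omega$, choose $t\in t_0\mathbb N$ with $|t-\omega|\le t_0$. This interval then contains $[(1-2c)\omega^2,(1+2c)\omega^2]$.

By Section 2.2, there are sharp designs whose stiffness $H$-converges to $\mathbb C_t(t\,\cdot)$ and whose density converges weakly-$*$ to $\rho_0$. Each eigenvalue converges. A sufficiently late member of this sequence therefore has no eigenvalue in $[(1-c)\omega^2,(1+c)\omega^2]$.

Finally, apply the Neumann heat flow on $\Omega$ to this design for a short time. The flow preserves the simplex and the mean value, so it produces phase-field designs. Along a sequence of times tending to zero, their coefficients converge boundedly almost everywhere, and hence their eigenvalues converge. The same interval is thus free of eigenvalues for some phase-field design. ∎

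## References

1. G. Allaire, *Shape Optimization by the Homogenization Method*, Springer, 2002.
2. H. Ammari, H. Kang, H. Lee, Asymptotic analysis of high-contrast phononic crystals and a criterion for the band-gap opening, arXiv:math/0610018.
3. A. Avila, On the spectrum and Lyapunov exponent of limit periodic Schrödinger operators, *Comm. Math. Phys.* 288 (2009), 907–918.
4. J. Avron, B. Simon, Almost periodic Schrödinger operators I. Limit periodic potentials, *Comm. Math. Phys.* 82 (1981), 101–120.
5. J.-M. Combes, F. Germinet, A. Klein, Generalized eigenvalue-counting estimates for the Anderson model, *J. Stat. Phys.* 135 (2009), 201–216.
6. D. Damanik, J. Fillman, A. Gorodetski, Multidimensional almost-periodic Schrödinger operators with Cantor spectrum, arXiv:1809.02720.
7. D. Damanik, J. Fillman, M. Lukic, Limit-periodic continuum Schrödinger operators with zero measure Cantor spectrum, *J. Spectr. Theory* 7 (2017), 1101–1118.
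8. A. Figotin, P. Kuchment, Band-gap structure of spectra of periodic dielectric and acoustic media I, *SIAM J. Appl. Math.* 56 (1996), 68–88.
9. H. Garcke, P. Hüttl, P. Knopf, Shape and topology optimization involving the eigenvalues of an elastic structure: a multi-phase-field approach, *Adv. Nonlinear Anal.* 11 (2022), 159–197.
10. H. Garcke, P. Hüttl, C. Kahle, P. Knopf, Sharp-interface limit of a multi-phase spectral shape optimization problem for elastic structures, arXiv:2304.02477.
11. Y. Grabovsky, G. W. Milton, D. S. Sage, Exact relations for effective tensors of composites: necessary conditions and sufficient conditions, *Comm. Pure Appl. Math.* 53 (2000), 300–353.
12. R. Hempel, K. Lienau, Spectral properties of periodic media in the large coupling limit, *Comm. Partial Differential Equations* 25 (2000), 1445–1470.
13. A. Itin, Packing the Bragg sphere: complete three-dimensional photonic band gaps at the refractive index of polymers (1.55), arXiv:2611.32789.
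14. P. Kuchment, An overview of periodic elliptic operators, *Bull. Amer. Math. Soc.* 53 (2016), 343–414.
15. R. Lipton, R. Perera, Bloch spectra for high contrast elastic media, arXiv:2110.08405.
16. L. Maiwald, T. Sommer, M. Schulz, M. Eich, A. Yu. Petrov, The limits for complete photonic bandgaps in low-contrast media, arXiv:1909.09521.
17. G. W. Milton, *The Theory of Composites*, Cambridge University Press, 2002.
18. N. Minami, Local fluctuation of the spectrum of a multidimensional Anderson tight binding model, *Comm. Math. Phys.* 177 (1996), 709–725.
19. C. B. Morrey, *Multiple Integrals in the Calculus of Variations*, Springer, 1966.
20. J. Moser, An example of a Schrödinger equation with almost periodic potential and nowhere dense spectrum, *Comment. Math. Helv.* 56 (1981), 198–224.
21. O. A. Oleinik, A. S. Shamaev, G. A. Yosifian, *Mathematical Problems in Elasticity and Homogenization*, North-Holland, 1992.
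22. S. Sun, K. Khandelwal, A cluster mean approach for topology optimization of natural frequencies and bandgaps with simple/multiple eigenfrequencies, arXiv:2501.14910.
23. M. E. Taylor, *Partial Differential Equations II*, Springer, 1996.
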